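\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,array,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Network Computation Reduces to Conventional Index Coding at Every Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a network computation problem the sinks want functions of the source messages. Gupta and Rajan converted such a problem into a functional index coding problem, whose clients want the same functions. We show that the functions can be eliminated. Consider an acyclic network of noiseless links whose nodes observe and demand arbitrary functions of independent uniform messages over a finite field. We construct one conventional index coding problem, in which clients know and want only messages, with the following property. For every block length and every choice of link capacities, a zero-error network code exists if and only if a zero-error index code with specified message lengths and a specified broadcast length exists. For any $\delta>0$ fixed in advance, the construction can also be made to preserve the least error probability within a factor $1+\delta$. For a fixed field and $\delta$, the number of messages and clients is linear in the size of the network and of a circuit for its functions. Codes may be nonlinear, and the broadcast length is prescribed exactly. It follows that functional index coding, even with functions as side information, reduces in the same sense to conventional index coding and to network coding.
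\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} is concerned with delivering messages from sources to sinks. In network computation, a sink needs only the value of a function of the messages, such as their maximum or their arithmetic sum. The function is evaluated on many independent sets of messages, and a code may process a block of $k$ sets together. Cut-set bounds on the resulting computing capacity were studied in \cite{AFKZ,GYYL}. These bounds depend on the combinatorial structure of the function as well as on the network.

In index coding \cite{BK}, a single transmitter broadcasts to clients, each of which holds some messages (its \textit{Has-set}) and needs others (its \textit{Want-set}). Functional index coding \cite{FIC} allows functions of the messages in both sets.

In \cite{ESG}, network coding was reduced to index coding for linear codes. In \cite{EEL}, the reduction was shown to hold for all codes and to preserve the error probability. Versions for link errors and for secrecy appear in \cite{KN} and \cite{OKVY}. Gupta and Rajan \cite[Th.~1]{GR} extended the zero-error statement to network computation. They proved that a network code exists if and only if an associated \textit{functional} index coding problem has a code whose length is the total link capacity. Their reduction simplifies the topology and passes the demanded functions on to the clients unchanged. They also asked which network problems correspond to functional index coding problems that have functions in their \textit{Has-sets}.

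The closest earlier result known to us that removes function demands is due to Rai and Dey \cite[Th.~5]{RD}. It converts a network whose sinks all want the sum of the messages into a multiple-unicast network, and it preserves solvability by vector linear codes. The reduction in this paper removes arbitrary functions and places no restriction on the codes.

Our proof builds on several known ideas. Functional dependencies can force an alphabet to be an abelian group \cite{DFZ,Her,Li}. Endomorphisms of this group can then be represented by variables and combined in the manner of von Staudt, as in the undecidability proofs of Herrmann \cite{Her} and Li \cite{Li}. We prove versions of these facts that tolerate errors. The first is close to Levi's stability theorem for almost associative operations (see \cite[Sec.~1]{GL}), and the second uses self-correction as in \cite{BLR}. The main new ingredient is a set of dependencies that forces a message-dependent endomorphism to range over essentially \emph{all} diagonal matrices in some basis. This recovers the $k$ coordinates of a block from an unstructured alphabet of size $q^k$, using a number of dependencies that does not grow with $k$.

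\subsection{Contributions and Organization}
\begin{enumerate}
\item In Section~\ref{sec_main}, we construct a conventional index coding problem from any acyclic network computation problem over $\F_q$ (Definitions~\ref{def_sys} and~\ref{def_red}). Nodes may observe functions of the messages as well as demand them. The block length and the link capacities affect only the lengths of the messages and of the broadcast. This uniformity is essential, since any one block length with fixed capacities can be settled by exhaustive search.
\item We prove that, at the prescribed broadcast length, either both problems have zero-error codes or neither does. Their least error probabilities can be made to agree within any fixed factor $1+\delta$ (Theorem~\ref{thm_main}).
\item In Section~\ref{sec_fic}, we deduce that functional index coding problems with functions in both sets reduce in the same sense to conventional index coding and to network coding (Proposition~\ref{prop_fic}). This gives an answer to the question in \cite{GR}.
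\end{enumerate}
Section~\ref{sec_model} fixes the models, and Section~\ref{sec_disc} discusses the limits of the result.

\section{Network Model}\label{sec_model}
Throughout, $q$ is a power of a prime $p$ and $[n]=\{1,\ldots,n\}$. The block length is $k\geq1$, and $\Omega=\F_q^k$. Field operations, and functions $\F_q^K\to\F_q$, act on elements of $\Omega$ coordinate by coordinate.

\subsection{Network Computation}
A network has finitely many nodes and a finite set $E$ of noiseless links, with no directed cycle. A link has one tail and one or more heads, all of which receive the same symbols. The set of links entering a node $t$ is $In(t)$. In a \textit{network computation problem} $\cF$, every node $t$ has two finite, possibly empty, sets of functions $\F_q^K\to\F_q$: its observations $H_t$ and its demands $G_t$.

The messages $x=(x_1,\ldots,x_K)$ are independent and uniform on $\Omega$. Let $\bn=(n_e)_{e\in E}$ be positive integers. A $(k,\bn)$ \textit{network code} assigns a local encoding kernel to every link and a decoding function to every node. The kernel of a link $e$ with tail $t$ maps $(h(x))_{h\in H_t}$ and the symbols on $In(t)$ to $\F_q^{n_e}$. The decoding function of $t$ maps the same data to an estimate of $(g(x))_{g\in G_t}$. We write $\eps_\cF(k,\bn)$ for the least probability, over all such codes, that some estimate is wrong.

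The model of \cite{GR} is the case of zero error, $k=1$, links with one head, and observations that are messages, once each vector message is split into its symbols.

We assume that the observed and demanded functions are given by an arithmetic circuit over $\F_q$ with constants and two-input addition and multiplication gates. Such a circuit always exists, by polynomial interpolation. The \textit{size} $s$ of $\cF$ is the total number of nodes, links, messages, observations, demands and gates.

\subsection{Index Coding}
In a \textit{conventional} index coding problem, the transmitter has independent uniform messages, each a vector over $\F_q$ of a given length. The \textit{Has-} and \textit{Want-set} of every client are sets of messages. An index code of length $\ell$ consists of a map from the messages to $\F_q^\ell$ and a decoding function for each client. A client applies its decoding function to the broadcast codeword and its \textit{Has-set}. The error probability is the probability that at least one client decodes its \textit{Want-set} incorrectly.

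In a \textit{functional} index coding problem there are $K$ messages in $\Omega$, and both sets consist of functions $\F_q^K\to\F_q$. Codes and their error probabilities are defined in the same way.

\section{From Network Computation Problem to Conventional Index Coding Problem}\label{sec_main}

\subsection{The Construction}
It is convenient to specify an index coding problem through a list of functional dependencies.

\begin{definition}\label{def_sys}
A \textit{dependency system} has finitely many variables, each a vector over $\F_q$ of a given length, and finitely many \textit{rules} $Q\to Z$, where $Q$ is a list of variables and $Z$ is a variable. Some variables are \textit{free}. Each of the others is \textit{derived} and has one \textit{defining rule}, which uses only earlier variables in some fixed order. The remaining rules are \textit{tests}.

An \textit{assignment} attaches to each rule $Q\to Z$ a map from values of $Q$ to values of $Z$. The free variables are drawn independently and uniformly, and the defining maps determine the derived variables. A test \textit{passes} if its map returns the value of $Z$. The \textit{failure probability} is the probability that some test does not pass.

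The \textit{index coding problem of the system} has one message for each variable, of the same length. For each rule $Q\to Z$ it has a client with \textit{Has-set} $Q$ and \textit{Want-set} $\{Z\}$. One more client, $R_{\rm all}$, has the free messages and wants the derived ones. The \textit{prescribed length} is the total length of the derived variables.
\end{definition}

The system for $\cF$ consists of a copy of the network and several checkers. Most variables come with an \textit{intended value}. These values are used only to construct one particular assignment and are not part of the system.

\begin{definition}\label{def_red}
Let $\cF$ be a network computation problem and let $m\geq1$. Let $\cH$ consist of all observed functions and the $K$ coordinate functions. Fix $\zeta$ with $\F_q=\F_p[\zeta]$, and let $\phi$ be its minimal polynomial over $\F_p$. We define $\cI_{\cF,m}$ to be the index coding problem of the following system. The variable $Y_e$ has length $n_e$, and all other variables have length $k$.
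\begin{enumerate}
\item \textit{The network part.} The variables $x_1,\ldots,x_K$ are free. For $h\in\cH$ there is a variable $O_h$, defined by $x\to O_h$, with intended value $h(x)$. If $h$ is the $i$th coordinate function, $O_h$ is $x_i$ itself. For a node $t$ put
\[
B_t=\big((O_h)_{h\in H_t},(Y_e)_{e\in In(t)}\big).
\]
For each link $e$ with tail $t$, the variable $Y_e$ is defined by $B_t\to Y_e$.

\item \textit{The circuit.} Enlarge the given circuit to a circuit of addition and multiplication gates with inputs $x_1,\ldots,x_K,y,z,1,\zeta$. Its inputs and gate outputs are called \textit{wires}. Constants are computed as sums of powers of $\zeta$, with $0$ computed as a sum of $p$ ones. Put $\pi_\lambda=1-(y-\lambda)^{q-1}$ for $\lambda\in\F_q$. Include wires, computed as written, for
\[
y+z,\qquad h+y\quad(h\in\cH),\qquad y-\lambda,\quad z+\pi_\lambda\quad(\lambda\in\F_q),
\]
and for both sides of each of the identities
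\begin{equation}\label{eq_id}
\phi(\zeta)=0,\qquad y^q=y,\qquad yz=zy,\qquad x_iy=yx_i,\qquad \zeta\psi=\psi\zeta,
\end{equation}
where $i\in[K]$ and $\psi\in\{x_1,\ldots,x_K,y,z\}$.

\item \textit{The variables of a checker.} A checker has $r=p+4$ free variables $w_1,\ldots,w_r$. The first six are also called $y,z,a,b,c,d$. We write $\theta=(x,y,z)$ and call $a,b,c,d$ the \textit{probes}. A \textit{probe pair} $(u,v)$ consists of the formal sums of two disjoint nonempty sets of probes. Another pair \textit{extends} it if the two sets of that pair contain the respective sets of $(u,v)$. The derived variables are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
\textit{Variable}&\textit{One for each}&\textit{Defined from}&\textit{Intended value}\\ \hline\hline
$\sigma_I$&$I\subseteq[r]$, $|I|\geq2$&$(w_i)_{i\in I}$&$\sum_{i\in I}w_i$\\ \hline
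$S_\psi[u,v]$&wire $\psi$, probe pair $(u,v)$&$\theta,\langle u\rangle,\langle v\rangle$&$\psi u-v$\\ \hline
$U_h$&$h\in\cH$&$x,y$&$h(x)+y$\\ \hline
$V_\lambda$&$\lambda\in\F_q$&$y,z$&$z+\pi_\lambda$\\ \hline
$P_\lambda$&$\lambda\in\F_q$&$y,z,b$&$(y-\lambda)z+b$\\ \hline
\end{tabular}
\end{center}
Here $\sigma_{\{i\}}=w_i$, and $\langle u\rangle$ stands for $\sigma_I$ when $u$ is the formal sum $\sum_{i\in I}w_i$.

\item \textit{The tests of a checker.}
\begin{enumerate}[(T1)]
\item For disjoint nonempty $I,J\subseteq[r]$, the tests $(\sigma_I,\sigma_J)\to\sigma_{I\cup J}$ and $(\sigma_{I\cup J},\sigma_J)\to\sigma_I$. Also, with $I_j=[p+1]\setminus\{j\}$, the test $(\sigma_{I_1},\ldots,\sigma_{I_p})\to\sigma_{I_{p+1}}$.
\item For each wire and probe pair, $(\theta,\langle u\rangle,S_\psi[u,v])\to\langle v\rangle$. If $(u',v')$ extends $(u,v)$, and $\rho$ lists the probes occurring in neither $u$ nor $v$, also
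\[
(\theta,\rho,S_\psi[u,v])\to S_\psi[u',v'],\qquad(\theta,\rho,S_\psi[u',v'])\to S_\psi[u,v].
\]
\item The tests
\begin{align*}
(\theta,\langle a+c\rangle,\langle b+c\rangle)&\to S_1[a,b],\\
(\theta,S_\psi[a,b],S_\chi[a,c])&\to S_{\psi+\chi}[a,b+c]&&\text{for each addition gate},\\
(\theta,S_\chi[a,b],S_\psi[b,c])&\to S_{\psi\chi}[a,c]&&\text{for each multiplication gate},\\
(\theta,S_\psi[a,b])&\to S_\chi[a,b]&&\text{for each identity $\psi=\chi$ in \eqref{eq_id}}.
\end{align*}
\item The test $(Q,a,b)\to S_\psi[a,b]$ for each of the following pairs $(Q;\psi)$:
\begin{gather*}
(\emptyset;\zeta),\quad(x_i;x_i),\quad(y;y),\quad(y;y-\lambda),\quad(z;z),\quad(\langle y+z\rangle;y+z),\\
(V_\lambda;z+\pi_\lambda),\quad(U_h;h+y),\quad(B_t;g).
\end{gather*}
Here $i\in[K]$, $\lambda\in\F_q$, $h\in\cH$, $t$ is a node and $g\in G_t$. We say that $Q$ \textit{exposes} $\psi$.
\item For $h\in\cH$, the test $(U_h,y)\to O_h$.
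\item For $\lambda\in\F_q$, the tests $(y,V_\lambda)\to z$ and $(y,z,P_\lambda)\to b$, and
\begin{equation}\label{eq_three}
\begin{aligned}
(z,\langle y+a\rangle,S_z[a,b])&\to P_\lambda,\\
(V_\lambda,\langle y+a\rangle,S_{z+\pi_\lambda}[a,b])&\to P_\lambda,\\
(y,\langle z+a\rangle,S_{y-\lambda}[a,b])&\to P_\lambda.
\end{aligned}
\end{equation}
\end{enumerate}
\item The system consists of the network part and $m$ checkers. The checkers share the network part and no other variables.
\end{enumerate}
\end{definition}

Note that no \textit{Has-} or \textit{Want-set} of $\cI_{\cF,m}$ contains a function, and that none of these sets depends on $k$ or $\bn$. If $N$ is the number of derived variables other than the $Y_e$, the prescribed length is
\begin{equation}\label{eq_len}
\ell=Nk+\sum_{e\in E}n_e.
\end{equation}
Let $\eps_\cI(k,\bn)$ be the least error probability of an index code of this length for $\cI_{\cF,m}$.

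\begin{theorem}\label{thm_main}
For every prime power $q$ there is a constant $\eta\in(0,1)$ with the following property. Let $\cF$ be a network computation problem over $\F_q$ of size $s$, and let $m\geq1$. The conventional index coding problem $\cI_{\cF,m}$ has $O_q(ms)$ messages and clients, and for all $k$ and $\bn$,
\begin{equation}\label{eq_main}
\big(1-(1-\eta)^m\big)\,\eps_\cF(k,\bn)\;\leq\;\eps_\cI(k,\bn)\;\leq\;\eps_\cF(k,\bn).
\end{equation}
In particular:
\begin{enumerate}[a)]
\item $\cF$ has a zero-error $(k,\bn)$ network code if and only if $\cI_{\cF,1}$ has a zero-error index code of length \eqref{eq_len};
\item if $\delta>0$ and $m\geq\eta^{-1}\ln(1+1/\delta)$, then $\eps_\cI\leq\eps_\cF\leq(1+\delta)\eps_\cI$ for all $k$ and $\bn$.
\end{enumerate}
\end{theorem}

The size bound is immediate: the enlarged circuit has $O_q(s)$ wires, and a checker has $O_q(1)$ variables and rules per wire and per demand. The next two subsections prove the two inequalities in \eqref{eq_main}.

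\subsection{Converting a Network Code into an Index Code}
The following lemma is the argument of \cite{ESG,EEL}, also used in \cite{GR}, stated for dependency systems.

\begin{lemma}\label{lem_sys}
The least failure probability of a dependency system equals the least error probability of an index code of the prescribed length for its index coding problem.
\end{lemma}
\begin{IEEEproof}
Given an assignment, let $F_Z$ be the value that a variable $Z$ takes when the free variables are set to the free messages. Broadcast $\hat Z+F_Z$ for every derived $Z$, where $\hat Z$ is the corresponding message. The client $R_{\rm all}$ can compute every $F_Z$, so it always decodes. The client of a rule $Q\to Z$ obtains $F_{Z'}$ for each $Z'$ in $Q$, directly if $Z'$ is free and by subtraction otherwise. If all tests pass, the map of the rule gives it $F_Z$, and hence $\hat Z$.

Conversely, take an index code of the prescribed length $\ell$ with error probability $\eps$, and let $\ell_0$ be the total length of the free variables. All clients are correct on $(1-\eps)q^{\ell_0+\ell}$ message vectors. At least $(1-\eps)q^{\ell_0}$ of these have the same codeword. Their free parts are distinct, because $R_{\rm all}$ is correct on them. Substituting this codeword into the decoding functions gives an assignment. Each of these message vectors satisfies every rule. By induction along the defining rules, its derived part is the one computed from its free part, so all tests pass on that free part.
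\end{IEEEproof}

Take an optimal $(k,\bn)$ network code. Use its kernels to define the $Y_e$, and give all other derived variables their intended values. We choose maps for the tests as follows.

The tests in (T1), (T2) and (T5) are solved by linear relations; in (T2), the coefficient $\psi$ is known from $\theta$. The last test of (T1) uses $\sum_{j=1}^{p+1}\sigma_{I_j}=0$. For (T3), use $(a+c)-(b+c)=a-b$, the validity of \eqref{eq_id} in $\F_q$, and
\[
(\psi a-b)+(\chi a-c)=(\psi+\chi)a-(b+c),\qquad\psi(\chi a-b)+(\psi b-c)=\psi\chi a-c.
\]
The first two tests of (T6) are solved by subtraction. Since $(y-\lambda)\pi_\lambda=0$, for both $\psi=z$ and $\psi=z+\pi_\lambda$ we have
\[
P_\lambda=\psi\cdot(y+a)-\lambda\psi-(\psi a-b).
\]
Also $P_\lambda=(y-\lambda)(z+a)-((y-\lambda)a-b)$. These formulas solve \eqref{eq_three}. In (T4), $Q$ determines the value of $\psi$, except possibly for the pairs $(B_t;g)$. For those we use the decoding function of $t$.

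All tests pass whenever the network code is correct. By Lemma~\ref{lem_sys}, $\eps_\cI\leq\eps_\cF$.

\subsection{Converting an Index Code into a Network Code}
By Lemma~\ref{lem_sys}, there is an assignment with failure probability $\eps_\cI$. Its maps are arbitrary, so its variables need not take their intended values. Fix this assignment and one checker, and put
\[
\cX=\{x\in\Omega^K:\ \Pr[\text{some test of this checker fails}\mid x]\leq\eta\}.
\]
We will show that, if $\eta$ is small enough in terms of $q$ alone, then
\begin{equation}\label{eq_goal}
\eps_\cF(k,\bn)\leq\Pr[x\notin\cX].
\end{equation}
We may assume that $\cX$ is nonempty. No other assumption on its size is made.

\textit{Conventions.} The symbol $o(1)$ denotes a quantity bounded by a function of $q$ and $\eta$ only, which tends to $0$ with $\eta$. It is therefore uniform in $k$, $\bn$, the network, the circuit and the assignment. Both ``whp'' and ``for most'' refer to probability $1-o(1)$. ``Nearly uniform'' means within total variation distance $o(1)$ of uniform. By Markov's inequality, a statement that holds whp still does so after conditioning on most values of any variable. Likewise, one component of a nearly uniform pair is nearly uniform given most values of the other. We call such values \textit{typical}. The number of events in each union bound below is bounded in terms of $q$. We take $\eta$ small enough for the finitely many comparisons of $o(1)$ terms with constants.

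\begin{lemma}\label{lem_count}
Let $A$ be nearly uniform on a finite set $\mathsf A$, and let $B$ take values in a set $\mathsf B$ with $|\mathsf B|\leq(1+o(1))|\mathsf A|$. Suppose that $A=f(B)$ whp. Then $|\mathsf B|=(1+o(1))|\mathsf A|$, $B$ is nearly uniform, and $B$ is whp a function of $A$. If $|\mathsf A|=|\mathsf B|$, then $f$ can be chosen bijective.
\end{lemma}
\begin{IEEEproof}
After a coupling we may assume that $A$ is uniform. The numbers $\Pr[B=\beta,\,A=f(\beta)]$ are at most $1/|\mathsf A|$ and sum to $1-o(1)$. This gives the first two claims. The image of $f$ has $(1-o(1))|\mathsf A|$ elements. Choose one preimage of each. The chosen set contains most of $\mathsf B$, so it contains $B$ whp, and $f$ is injective on it. When the sizes agree, this injection extends to a bijection.
\end{IEEEproof}

We first recover addition. The tests (T1) do not involve $x$, so they pass whp because $\cX\neq\emptyset$.

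\begin{lemma}\label{lem_group}
There are an abelian group $\Gamma$ of order $q^k$ and exponent $p$, and bijections $\mu_I:\Omega\to\Gamma$, such that whp $\mu_I(\sigma_I)=\sum_{i\in I}\mu_{\{i\}}(w_i)$ for all nonempty $I\subseteq[r]$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: almost commuting permutations.} Write $\sigma(w)=\sigma_{[r]}$. Given typical $(w_i)_{i\neq j}$, (T1) shows that $w_j$ is whp a function of $\sigma$, so $\sigma$ is nearly uniform by Lemma~\ref{lem_count}. Thus $\sigma$ is nearly uniform jointly with any proper subset of the $w_i$. Given typical $w_j$, $\sigma$ is whp a function of $\sigma_{[r]\setminus\{j\}}$. Lemma~\ref{lem_count} then gives permutations $e_{j,w_j}$ of $\Omega$ with $\sigma=e_{j,w_j}(\sigma_{[r]\setminus\{j\}})$ whp.

Let $w'$ be an independent copy of $w$. Let $w^J$ be $w$ with the entries indexed by $J$ replaced by those of $w'$. The random permutations $\tau_j=e_{j,w'_j}e_{j,w_j}^{-1}$ are independent, and
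\begin{equation}\label{eq_tau}
\tau_j\,\sigma(w^J)=\sigma(w^{J\cup\{j\}})\quad\text{whp, for }j\notin J.
\end{equation}
Let $\omega$ be uniform on $\Omega$ and independent of $w,w'$. As $r\geq3$, the law of $(\tau_i,\tau_j,\omega)$ is within $o(1)$ of that of $(\tau_i,\tau_j,\sigma(w))$. Moreover, $\sigma(w)$ and $\sigma(w^{\{j\}})$ are independent and nearly uniform given typical $(w_i)_{i\neq j}$. Hence \eqref{eq_tau} gives
\begin{equation}\label{eq_mix}
\tau_i\tau_j\omega=\tau_j\tau_i\omega\ \text{ whp for }i\neq j,\qquad(\omega,\tau_j\omega)\text{ is nearly uniform on }\Omega^2.
\end{equation}

\textit{Step 2: the group.} Let $\dist(f,f')$ be the fraction of points at which two permutations of $\Omega$ differ. This metric is invariant under multiplication on either side. So $\Delta(f)=\mathbb E\dist(f\tau_1,\tau_1f)$ satisfies $\Delta(f^{-1})=\Delta(f)$ and $\Delta(ff')\leq\Delta(f)+\Delta(f')$. By \eqref{eq_mix}, there is $\gamma=o(1)$ such that $\cA=\{f:\Delta(f)\leq\gamma\}$ contains $\tau_2,\ldots,\tau_r$ whp. The set $\cA$ contains the identity and is closed under inverses. Write $\cA^j$ for the set of products of $j$ of its elements.

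Call $f$ \textit{regular at} a point $\omega$ if $\Pr[f\tau_1\omega\neq\tau_1f\omega]\leq1/20$ and the law of $\tau_1\omega$ is within $1/20$ of uniform. Each $f\in\cA^6$ is regular at most points. Suppose that $f$ and $f'$ are both regular at $\omega$. With probability at least $9/10$, they send $\tau_1\omega$ to $\tau_1f\omega$ and $\tau_1f'\omega$ respectively. Since $\tau_1$ is injective,
\begin{equation}\label{eq_gap}
f\omega=f'\omega\ \Rightarrow\ \dist(f,f')\leq\tfrac3{20},\qquad f\omega\neq f'\omega\ \Rightarrow\ \dist(f,f')\geq\tfrac{17}{20}.
\end{equation}
Any two elements of $\cA^6$ are regular at a common point, so one of these two bounds holds for them. By the triangle inequality, being at distance at most $3/20$ is an equivalence relation on $\cA^6$. Denote the class of $f$ by $[f]$.

Choose a representative of each class. At some point, most representatives are regular, and by \eqref{eq_gap} these take distinct values there. So there are at most $(1+o(1))|\Omega|$ classes. For $j\geq2$ and typical $\omega$, the value $\tau_j\omega$ is nearly uniform, and by \eqref{eq_gap} it is whp a function of $[\tau_j]$. (Define $[\tau_j]$ to be the class of the identity when $\tau_j\notin\cA$.) By Lemma~\ref{lem_count}, there are $(1+o(1))|\Omega|$ classes and $[\tau_j]$ is nearly uniform among them. In particular, most classes meet $\cA$.

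For $f\in\cA^4$, the set $f\cA$ meets as many classes as $\cA$ does. Some class therefore meets both, say $[ff_1]=[f_2]$ with $f_1,f_2\in\cA$. Then $[f]=[f_2f_1^{-1}]$. It follows that the set $\Gamma$ of classes meeting $\cA^2$ is closed under $[f][f']=[ff']$. This product is well defined, because changing representatives moves $ff'$ by at most $6/20<17/20$. It is associative, because both bracketings of $[f][f'][f'']$ give the class of $ff'f''\in\cA^6$. The inverse of $[f]$ is $[f^{-1}]$. Thus $\Gamma$ is a group of order $(1+o(1))|\Omega|$.

The elements $[\tau_2]$ and $[\tau_3]$ are independent and nearly uniform on $\Gamma$, and they commute whp by \eqref{eq_mix}. In a nonabelian group at most $3/4$ of all pairs commute, since the center and the centralizer of each noncentral element are proper subgroups. So $\Gamma$ is abelian, and we write it additively.

\textit{Step 3: the labels.} Fix a typical $\omega_0$. Put $\mu(f\omega_0)=[f]$ whenever $f\in\cA^2$ is regular at $\omega_0$. This is consistent by \eqref{eq_gap}. Extend $\mu$ arbitrarily to a map $\Omega\to\Gamma$. If $\tau$ is an independent copy of $\tau_2$, then whp $\mu(\tau\omega_0)=[\tau]$ and $\mu(\tau_j\tau\omega_0)=[\tau_j]+[\tau]$ for $j\geq2$. Since $\tau\omega_0$ is nearly uniform, $\mu(\omega)$ is nearly uniform on $\Gamma$, and $\mu(\tau_j\omega)=[\tau_j]+\mu(\omega)$ whp.

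For $j\notin J$, we may replace $\omega$ in this relation by $\sigma(w^J)$, which is nearly uniform jointly with $(w_j,w'_j)$. Repeated use of \eqref{eq_tau} gives, whp,
\[
\mu(\sigma(w))=\mu\big(\sigma(w_1,w'_2,\ldots,w'_r)\big)-\sum_{j\geq2}[\tau_j].
\]
Fixing a typical $w'$, we obtain maps $\mu_{\{j\}}$ with $\mu(\sigma)=\sum_j\mu_{\{j\}}(w_j)$ whp. Each $\mu_{\{j\}}(w_j)$ is nearly uniform, because $\mu(\sigma)$ is nearly uniform given typical $(w_i)_{i\neq j}$. For $|I|\geq2$, fix typical $(w_i)_{i\notin I}$. By (T1), $\sigma$ is then whp a function of $\sigma_I$. Hence $\sum_{i\in I}\mu_{\{i\}}(w_i)=\mu_I(\sigma_I)$ whp for some map $\mu_I$. By Lemma~\ref{lem_count}, $\sigma_I$ is in turn whp a function of this sum.

\textit{Step 4: the exponent.} Let $\alpha_1,\ldots,\alpha_{p+1}$ be independent and uniform on $\Gamma$. By Step 3 and the last test of (T1), their sum over $I_{p+1}$ is whp a fixed function of their sums over $I_1,\ldots,I_p$. Fix $\beta\in\Gamma$. Add $\beta$ to each of $\alpha_1,\ldots,\alpha_p$, and subtract $(p-1)\beta$ from $\alpha_{p+1}$. This preserves the uniform law and the first $p$ sums, and adds $p\beta$ to the last sum. So $p\beta=0$. Thus $|\Gamma|$ is a power of $p$, and $|\Gamma|=(1+o(1))q^k$ forces $|\Gamma|=q^k$. By Lemma~\ref{lem_count}, all the $\mu_I$ can be taken bijective.
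\end{IEEEproof}

From now on we relabel the values of each $\sigma_I$, and in particular of each $w_i$, by $\mu_I$. Sums of these values are taken in $\Gamma$. We count the equalities $\sigma_I=\sum_{i\in I}w_i$ among the tests. Given any $x\in\cX$, the probability that some test fails is still at most some $\eta_1=o(1)$.

Call $\theta=(x,y,z)$ \textit{good} if $x\in\cX$ and the probability that some test fails, given $\theta$, is at most $\sqrt{\eta_1}$. For every $x\in\cX$, most $(y,z)$ give a good $\theta$. A test whose variables depend only on $\theta$ passes at every good $\theta$.

The conclusions of the next lemma are exact. This is why errors do not accumulate along the circuit.

\begin{lemma}\label{lem_wire}
For every good $\theta$ and every wire $\psi$ there is an endomorphism $M_\psi(\theta)$ of $\Gamma$ such that the following hold.
\begin{enumerate}[a)]
\item For each $\alpha\in\Gamma$, replacing $(a,b)$ by $(a+\alpha,b+M_\psi(\theta)\alpha)$ leaves $S_\psi[a,b]$ unchanged whp, given $\theta$.
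\item $M_1$ is the identity, $M_{\psi+\chi}=M_\psi+M_\chi$ and $M_{\psi\chi}=M_\psi M_\chi$ at the gates, and $M_\psi=M_\chi$ for each identity $\psi=\chi$ in \eqref{eq_id}.
\item Suppose that $Q$ exposes $\psi$ and takes the same value at good $\theta$ and $\theta'$. Then $S_\psi[a,b]$ takes the same value at $\theta$ and $\theta'$ for most $(a,b)$, and $M_\psi(\theta)=M_\psi(\theta')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $\theta$ and $\psi$. Let $F_{u,v}:\Gamma^2\to\Omega$ be the defining map of $S_\psi[u,v]$ at $\theta$. Call $(\alpha,\beta)$ a \textit{$\kappa$-period} of a map on $\Gamma^2$ if translation by $(\alpha,\beta)$ changes its value on at most a fraction $\kappa$ of the points. When periods are added or subtracted, these fractions add at worst. By (T2), $v$ is whp a function of $u$ and $F_{u,v}(u,v)$. Therefore
\begin{equation}\label{eq_vert}
(0,\beta)\text{ is not a $\tfrac12$-period of }F_{u,v}\text{ if }\beta\neq0.
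\end{equation}

By Lemma~\ref{lem_count}, applied for each typical $a$, there are bijections $e_a$ with $F_{a,c}(a,c)=e_a(c)$ whp. Draw $a'$ independently and uniformly, and put $c'=e_{a'}^{-1}e_a(c)$. Then $(a',c')$ is uniform, and $F_{a,c}(a',c')=F_{a,c}(a,c)$ whp. Write $F'=F_{a+b,c+d}$. The test $(\theta,b,d,S_\psi[a,c])\to S_\psi[a+b,c+d]$ gives
\[
F'(a+b,c+d)=F'(a'+b,c'+d)\quad\text{whp}.
\]
So, for some $\kappa=o(1)$, the pair $(a'-a,c'-c)$ is whp a $\kappa$-period of $F'$. As $a'-a$ is uniform, most elements of $\Gamma$ occur as first entries of $\kappa$-periods. Every $\alpha\in\Gamma$ is a sum of two such elements, so there is a $2\kappa$-period $(\alpha,M\alpha)$. The pair $(0,M\alpha+M\alpha'-M(\alpha+\alpha'))$ is then a $6\kappa$-period. By \eqref{eq_vert}, $M$ is additive. We set $M_\psi(\theta)=M$.

Suppose that $(u',v')$ extends $(u,v)$. Add $\alpha$ to one probe in $u$ and $\beta$ to one probe in $v$. The list $\rho$ in (T2) does not change. So an $o(1)$-period $(\alpha,\beta)$ of either $F_{u,v}$ or $F_{u',v'}$ is an $o(1)$-period of the other. Any two probe pairs are joined by a bounded chain of extensions and restrictions. Indeed, every pair restricts to a pair of single probes, and an extension followed by a restriction replaces either of these by an unused probe. Hence $(\alpha,M\alpha)$ is an $o(1)$-period of every $F_{u,v}$, which proves a). By \eqref{eq_vert}, it is the only $\frac14$-period with first entry $\alpha$.

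For b), apply to the four kinds of test in (T3) the following translations of $(a,b,c)$, respectively:
\[
(\alpha,\alpha,-\alpha),\qquad(\alpha,M_\psi\alpha,M_\chi\alpha),\qquad(\alpha,M_\chi\alpha,M_\psi M_\chi\alpha),\qquad(\alpha,M_\psi\alpha,0).
\]
In each case the inputs of the test are unchanged whp, so its output is too. Uniqueness of the period gives the claimed equality at $\alpha$, and $\alpha$ is arbitrary.

For c), the test in (T4) computes $S_\psi[a,b]$ whp by the same map of $(a,b)$ at $\theta$ and at $\theta'$. Uniqueness of periods then gives $M_\psi(\theta)=M_\psi(\theta')$.
\end{IEEEproof}

The empty list exposes $\zeta$, so $M_\zeta$ is the same for all good $\theta$. It satisfies $\phi(M_\zeta)=0$. Letting $\zeta$ act as $M_\zeta$ makes $\Gamma$ a $k$-dimensional vector space over $\F_q$. The wire for a constant $\lambda$ acts as the scalar $\lambda$. By \eqref{eq_id}, $M_{x_i}$, $M_y$ and $M_z$ commute with $M_\zeta$, so every $M_\psi$ is $\F_q$-linear. We next recover the coordinates of a block.

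\begin{lemma}\label{lem_diag}
There are a basis of $\Gamma$ over $\F_q$, a bijection $L$ from $\Gamma$ onto the set $\cD$ of all diagonal matrices in this basis, and a set $\cY$ containing most of $\Gamma$, such that $M_y(\theta)=L(y)$ for every good $\theta$ with $y\in\cY$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: $M_y$ is affine in $y$.} By Lemma~\ref{lem_wire}c), for good $\theta$ we can write $M_y=L_1(y)$, $M_z=L_2(z)$ and $M_{y+z}=L_3(y+z)$. Extend these functions by zero. Then $L_1(y)+L_2(z)=L_3(y+z)$ for most $(y,z)$. For any fixed $\alpha$, comparing two expressions for $L_3(y+z+\alpha)$ gives
\[
L_1(y+\alpha)-L_1(y)=L_2(z+\alpha)-L_2(z)\quad\text{for most }(y,z).
\]
The two sides are independent, so whp both equal a single matrix $\Lambda(\alpha)$. Splitting the increment from $y$ to $y+\alpha+\alpha'$ into two shows that $\Lambda$ is additive. Now let $\alpha$ be uniform and fix a typical base point. We obtain matrices $C_1,C_2$ such that
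\[
L_1(y)=\Lambda(y)+C_1\ \text{ for most }y,\qquad L_2(z)=\Lambda(z)+C_2\ \text{ for most }z.
\]
Put $L(y)=\Lambda(y)+C_1$ and $\cY=\{y:L_1(y)=L(y)\}$.

\textit{Step 2: the matrices $L(y)$ are simultaneously diagonalizable.} An affine map between $\F_p$-spaces that is not identically zero is nonzero on at least half of its domain. So a map that is affine in each of two arguments, and not identically zero, is nonzero on at least a quarter of all pairs. The commutator of $\Lambda(y)+C_1$ and $\Lambda(z)+C_2$ is affine in each argument. It vanishes for most $(y,z)$ by the identity $yz=zy$, and hence for all $(y,z)$. Subtracting the case $z=0$ shows that $L(y)$ commutes with every $\Lambda(z)$. It therefore commutes with $L(y')=L(y)+\Lambda(y'-y)$.

The $q$th power is additive on commuting matrices in characteristic $p$, so $L(y)^q-L(y)$ is affine in $y$. It vanishes for most $y$ by the identity $y^q=y$, and hence for all $y$. Thus the $L(y)$ are commuting matrices that are diagonalizable over $\F_q$. In a suitable basis they all lie in $\cD$.

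\textit{Step 3: $L$ is injective.} Write $P_\lambda(\theta,b)$ for the value of $P_\lambda$. Each test in \eqref{eq_three} has the form $(Q,\langle w+a\rangle,S_\psi[a,b])\to P_\lambda$, where $Q$ exposes $\psi$ and $w$ is $y$ or $z$. Let $\theta$ and $\theta'$ be good and give the same value of $Q$. Suppose that $w$ increases by $\alpha$ from $\theta$ to $\theta'$. By Lemma~\ref{lem_wire}a) and c), the test receives the same inputs at $(\theta,a,b)$ and at $(\theta',a-\alpha,b-M_\psi(\theta)\alpha)$ for most $(a,b)$. Therefore
\begin{equation}\label{eq_move}
P_\lambda\big(\theta',\,b-M_\psi(\theta)\alpha\big)=P_\lambda(\theta,b)\quad\text{for most }b.
\end{equation}

Let $\Lambda(\nu)=0$, and fix $x\in\cX$. Choose $y$ such that $y,y+\nu\in\cY$ and the set
\[
\mathcal Z=\{z:(x,y,z)\text{ and }(x,y+\nu,z)\text{ are both good}\}
\]
contains more than half of $\Gamma$. Most $y$ have these properties. For $\lambda\in\F_q$, the matrix $\Pi_\lambda=1-(L(y)-\lambda)^{q-1}$ is the spectral projection of $L(y)$ for the eigenvalue $\lambda$. So $\Pi_\lambda^2=\Pi_\lambda$, $\Pi_\lambda(L(y)-\lambda)=0$ and $\sum_\lambda\Pi_\lambda=1$.

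Fix $\lambda$. By the test $(y,V_\lambda)\to z$, both $V_\lambda(y,\cdot)$ and $V_\lambda(y+\nu,\cdot)$ are injective on $\mathcal Z$. Each image contains more than half of $\Omega$. So there are $z,z'\in\mathcal Z$ with $V_\lambda(y,z)=V_\lambda(y+\nu,z')$. The three points
\[
\theta_0=(x,y,z),\qquad\theta_1=(x,y+\nu,z),\qquad\theta_2=(x,y+\nu,z')
\]
are good. Put $M=M_z(\theta_0)$, and recall that $L(y+\nu)=L(y)$. Applying \eqref{eq_move} to the three tests in \eqref{eq_three}, in order, gives for most $b$
\begin{align*}
P_\lambda(\theta_1,\,b-M\nu)&=P_\lambda(\theta_0,b),\\
P_\lambda(\theta_2,\,b-(M+\Pi_\lambda)\nu)&=P_\lambda(\theta_0,b),\\
P_\lambda\big(\theta_2,\,b-(L(y)-\lambda)(z'-z)\big)&=P_\lambda(\theta_1,b).
\end{align*}
Consequently, for most $b$,
\[
P_\lambda(\theta_2,\,b-\Pi_\lambda\nu)=P_\lambda\big(\theta_2,\,b-(L(y)-\lambda)(z'-z)\big).
\]
The test $(y,z,P_\lambda)\to b$ passes at $\theta_2$ for most $b$, so $\Pi_\lambda\nu=(L(y)-\lambda)(z'-z)$. Multiplying by $\Pi_\lambda$ gives $\Pi_\lambda\nu=0$. Summing over $\lambda$ gives $\nu=0$.

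Hence $L$ is injective. Since $|\Gamma|=q^k=|\cD|$, it is a bijection onto $\cD$.
\end{IEEEproof}

We can now build the network code.

\begin{lemma}\label{lem_code}
Inequality \eqref{eq_goal} holds.
\end{lemma}
\begin{IEEEproof}
For $x\in\cX$, let $\cY_x$ be the set of $y\in\cY$ such that $(x,y,z)$ is good for some $z$. It contains more than half of $\Gamma$. Put $\xi_i(x)=M_{x_i}(\theta)$ for any good $\theta$ with first entry $x$. By Lemma~\ref{lem_wire}c), the choice of $\theta$ does not matter.

By the identity $x_iy=yx_i$, the matrix $\xi_i(x)$ commutes with $L(y)$ for all $y\in\cY_x$. The elements of $\cD$ that commute with it thus form a subspace containing more than half of $\cD$, which must be all of $\cD$. A matrix that commutes with all diagonal matrices is diagonal, so $\xi_i(x)\in\cD$. Identify $\cD$ with $\Omega$ through the diagonal entries, and write $\xi(x)=(\xi_1(x),\ldots,\xi_K(x))\in\Omega^K$. Diagonal matrices add and multiply coordinatewise. By Lemma~\ref{lem_wire}b), at every good $\theta$,
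\begin{equation}\label{eq_eval}
M_h(\theta)=h(\xi(x))\quad(h\in\cH),\qquad M_g(\theta)=g(\xi(x))\quad(g\in G_t).
\end{equation}

We claim that for $h\in\cH$ and $x,x'\in\cX$,
\begin{equation}\label{eq_obs}
h(\xi(x))=h(\xi(x'))\ \Longrightarrow\ O_h(x)=O_h(x').
\end{equation}
Since $U_h$ exposes $h+y$, the value $U_h(x,y)$ determines $h(\xi(x))+L(y)$ among all $x\in\cX$ and $y\in\cY_x$. In particular, $U_h(x,\cdot)$ is injective on $\cY_x$, and $U_h(x',\cdot)$ is injective on $\cY_{x'}$. Their images therefore meet, say $U_h(x,y)=U_h(x',y')$. Then $h(\xi(x))+L(y)=h(\xi(x'))+L(y')$. Under the hypothesis of \eqref{eq_obs} this forces $y=y'$, and (T5) gives $O_h(x)=O_h(x')$. This proves the claim. Applied to the coordinate functions, it shows that $\xi$ is injective on $\cX$.

Define a network code as follows, with all maps extended arbitrarily where they are not specified. Suppose that the actual message vector is $\xi(x)$ for some $x\in\cX$. By \eqref{eq_obs}, a node can convert each of its observations $h(\xi(x))$ into $O_h(x)$. It then applies the defining maps of the variables $Y_e$ for its outgoing links. By induction in a topological order, each node $t$ obtains $B_t(x)$. For $g\in G_t$, the list $B_t$ exposes $g$. By Lemma~\ref{lem_wire}c) and \eqref{eq_eval}, $B_t(x)$ determines $g(\xi(x))$ on $\cX$, and this defines the decoding function of $t$. The code is correct on the set $\xi(\cX)$, which has $|\cX|$ elements.
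\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
Only the first inequality in \eqref{eq_main} remains. Let $\cX_1,\ldots,\cX_m$ be the sets $\cX$ of the $m$ checkers, and let $j(x)$ be the number of them that do not contain $x$. By Lemma~\ref{lem_code}, $\mathbb E\,j(x)\geq m\,\eps_\cF$. The checkers are independent given $x$, so all tests pass with conditional probability at most $(1-\eta)^{j(x)}$. The function $j\mapsto1-(1-\eta)^j$ is concave and vanishes at $0$. Therefore
\[
\eps_\cI\geq\mathbb E\big[1-(1-\eta)^{j(x)}\big]\geq\big(1-(1-\eta)^m\big)\frac{\mathbb E\,j(x)}{m}\geq\big(1-(1-\eta)^m\big)\eps_\cF.
\]
Part a) is the case $m=1$. Part b) follows from $(1-\eta)^m\leq e^{-\eta m}\leq\delta/(1+\delta)$.
\end{IEEEproof}

\begin{remark}
The tests (T6) cannot be omitted. Let $\psi(0)\in\F_q$ be the value of a wire at $x=y=z=0$. Set $S_\psi[u,v]=\psi(0)u-v$, and give the other variables their intended values. Then (T1)--(T5) can all be passed, whatever the links carry. Step 3 of Lemma~\ref{lem_diag} excludes such degenerate assignments.
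\end{remark}

\begin{remark}
Let $\mathbf c=(c_e)_{e\in E}$ be positive integer link capacities. The zero-error and vanishing-error computing capacities are
\[
\sup\{k/n:\eps_\cF(k,n\mathbf c)=0\}\qquad\text{and}\qquad\inf_{\eps>0}\ \sup\{k/n:\eps_\cF(k,n\mathbf c)\leq\eps\}.
\]
By \eqref{eq_main}, neither changes when $\eps_\cF$ is replaced by $\eps_\cI$, even for $m=1$. So the codes of prescribed length for one conventional index coding problem determine both.
\end{remark}

\begin{example}
Let $\mathsf G$ be a finite graph. Consider the pairs $(\mathsf v,\mathsf e)$ in which $\mathsf v$ is a vertex and $\mathsf e$ is either $\{\mathsf v\}$ or an edge containing $\mathsf v$. Map $\F_q^K$ onto these pairs, and encode $\mathsf v$ and $\mathsf e$ by tuples of field symbols. One node observes $\mathsf v$ and has a link of length $n$ to a second node, which observes $\mathsf e$ and demands $\mathsf v$. This is Witsenhausen's problem \cite{Wit}. Two distinct vertex sequences are compatible with the same observation at the second node exactly when they are adjacent in the strong power $\mathsf G^{\boxtimes k}$. Theorem~\ref{thm_main} therefore gives one conventional index coding problem that, for all $k$ and $n$, has a zero-error code of length $Nk+n$ if and only if $\mathsf G^{\boxtimes k}$ is $q^n$-colorable. \hfill$\square$
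\end{example}

\section{From Functional Index Coding Problem to Network Coding Problem}\label{sec_fic}
Since Theorem~\ref{thm_main} allows nodes to observe functions, it also applies when the \textit{Has-sets} of a functional index coding problem contain functions.

\begin{definition}\label{def_fic}
For a functional index coding problem $\mathcal J$, let $\cF_{\mathcal J}$ be the following network computation problem. One node observes all the messages. For each client there is a node that observes its \textit{Has-set} and demands its \textit{Want-set}. A single link runs from the first node to all the others.
\end{definition}

\begin{proposition}\label{prop_fic}
Let $\mathcal J$ be a functional index coding problem over $\F_q$, and let $\delta>0$.
\begin{enumerate}[a)]
\item There are a conventional index coding problem $\cI$ with one distinguished message, and an integer $N$, such that the following holds for all $k,n\geq1$. Give the distinguished message length $n$ and the others length $k$. Let $\eps$ be the least error probability of a code of length $Nk+n$ for $\cI$. Then the least error probability of a code of length $n$ for $\mathcal J$ at block length $k$ lies in $[\eps,(1+\delta)\eps]$.
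\item In part a) and in Theorem~\ref{thm_main}, the same error bounds hold with the index coding problem replaced by an acyclic network coding problem. Its links have one head, each message is generated at one node, and its sinks demand only messages. Only its message lengths and link capacities depend on the parameters.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A $(k,n)$ network code for $\cF_{\mathcal J}$ is the same object as a code of length $n$ for $\mathcal J$ at block length $k$. So a) follows from Theorem~\ref{thm_main}b).

For b), we use the standard network of a conventional index coding problem with broadcast length $\ell$ (see \cite{ESG} and \cite[Def.~2]{GR}). Each message has its own source. This source has links, of capacity equal to the message length, to a central node and to the sinks of the clients that know the message. The central node has one link of capacity $\ell$ to a relay. The relay has a link of capacity $\ell$ to every sink.

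An index code gives a network code in which the central node encodes and the sources and the relay forward. Conversely, given a network code, let the transmitter broadcast the content of the link into the relay. Each client can then reproduce everything that enters its sink. Both conversions preserve the error probability.
\end{IEEEproof}

\section{Discussion}\label{sec_disc}
The functions in the index coding problem of \cite[Th.~1]{GR} can be replaced by additional messages and clients, whose number does not depend on the block length. The replacement covers function-valued side information and nonzero error probability. Conventional index coding is itself a special case of network computation and of functional index coding. Hence, for unrestricted codes of prescribed length, these three problems and network coding all reduce to one another in the sense of Theorem~\ref{thm_main}.

The result has three limitations. First, our instance is larger than that of \cite{GR}. Its size depends on a circuit for the functions, and we have not optimized the dependence on $q$. Second, the index codes that we construct are nonlinear, and a nonzero error probability is preserved only within a factor $1+\delta$. For sinks that demand messages, \cite{EEL} preserves it exactly.

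Third, as in \cite[Th.~1]{EEL} and \cite{GR}, the broadcast length is prescribed exactly. We make no claim about codes whose length exceeds \eqref{eq_len} by a term sublinear in $k$, and so we do not claim that asymptotic broadcast rates are preserved. Even without functions, that question is tied to the edge removal problem \cite{WLE}. It would be interesting to know whether the broadcast rate of every functional index coding problem can be recovered from that of a conventional one.

\end{document}
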